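\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal harvesting of mean-field SPDEs with jumps:\\ when nothing is lost through an absorbing boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal harvesting, under full information, of a nonnegative population governed by a mean-field SPDE with jumps in a smooth bounded domain with absorbing boundary. The growth term is concave and Lipschitz, and increases with a \textit{general mean-field} operator which is concave and monotone. The noise is linear and smooth in space, and the initial density is comparable to the distance to the boundary. The utility $U$ has relative risk aversion bounded away from zero, and $cU'(c)$ is bounded near zero. We prove a dichotomy. If $U$ is unbounded above, the optimal population has \textit{no flux through the boundary}: it satisfies the Dirichlet and the Neumann condition at once. If $U$ is bounded above, the expected flux is positive when the terminal price is large enough. The proof uses a necessary and sufficient maximum principle whose adjoint equation is a variational inequality. We apply the result to the logarithmic harvesting problem of Dumitrescu, {\O}ksendal and Sulem with zero Dirichlet data, for which the usual adjoint boundary condition gives an infeasible policy.
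\end{abstract}

\section{Introduction}

\subsection{A motivating example}

The theory of Dumitrescu, {\O}ksendal and Sulem \cite{DOS} is built around the following \textbf{optimal harvesting} problem. Fish in a lake $D$ are harvested at rate $u(t,x)$, and their density solves
\begin{equation}\label{ex}
dY=\big[\tfrac12\Delta Y+b(t,x)\E[Y]-uY\big]dt+Y\sigma(t,x)\,dW_t+Y_-\int_{\R^*}\theta(t,x,e)\tilde N(dt,de),
\end{equation}
with $Y(0)=y_0$. One maximizes
\begin{equation}\label{exJ}
\E\Big[\int_0^T\!\!\int_D\log(uY)\,dx\,dt+\int_D\alpha(x)Y(T,x)\,dx\Big].
\end{equation}
The framework of \cite{DOS} prescribes Dirichlet data, which the example leaves unspecified. We take them to be zero, so a fish that reaches the shore is lost.

According to \cite[Theorem 2.4]{DOS}, an optimal rate, if there is one, equals $1/(Yp)$, where $p$ solves a backward SPDE and vanishes on $\partial D$. Near the shore the catch $uY=1/p$ is then at least of order $1/\operatorname{dist}(x,\partial D)$. This is not integrable, and no nonnegative population can supply it. What does the optimal policy do at the shore?

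We show that \textit{it loses nothing there}. Every fish that would reach the shore is caught first, and the optimal density satisfies, in the weak sense,
\begin{equation}\label{both}
Y=0\quad\text{and}\quad\partial_nY=0\qquad\text{on }(0,T)\times\partial D.
\end{equation}
No bounded rate has this property. Moreover, heavy fishing near the shore removes fish that would have swum back, so one might expect a compromise when the terminal price $\alpha$ is high. Yet \eqref{both} holds for every bounded $\alpha\geq0$.

We work under full information, as in the example of \cite{DOS}, and under Assumptions (A1)--(A4) below. These allow any dimension, nonlinear concave growth and a general concave monotone mean-field operator. They require the domain and the noise coefficients to be smooth in space, and $y_0$ to be comparable to the distance to the shore. Our results are the following.
\begin{itemize}
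\item[(i)] Property \eqref{both} holds for all terminal prices \textit{if and only if the utility is unbounded above} (Theorem \ref{main}). This is the main result.
\item[(ii)] There is a unique optimal catch, characterized by a maximum principle which takes the constraint $Y\geq0$ into account (Theorems \ref{suff}, \ref{nec} and \ref{exist}).
\item[(iii)] In \eqref{ex}--\eqref{exJ} the optimal catch corresponds to a nonintegrable rate. Bounded rates approach the optimal value, and whenever they do, their loss at the shore tends to zero (Theorem \ref{appl}).
\end{itemize}

The nonintegrability of $1/p$ suggests only that the constraint binds somewhere near each piece of the shore. The difficulty is to exclude a flux carried by an arbitrary random measurable subset of $(0,T)\times\partial D$. Near a point of positive flux we remove a small population, and pay for it by adapted reductions of the catch at all larger scales. This gives a Gronwall inequality over scales, which bounds local averages of $p$ by the distance to the shore. For an unbounded utility such a bound is incompatible with a finite total catch.

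Harvesting candidates obtained from an adjoint SPDE also appear in \cite{O,AHMO}. A recent maximum principle for mean-field SPDEs, without state constraints, is in \cite{SS}. Positivity of the state is a recognized obstacle in spatial growth models on the circle. There it has been relaxed to a half-space constraint \cite{CFG,GL}, and the relaxed solution can become negative \cite{Ricci}. The closest precursor of (i) known to us is Neubert \cite{N}, who finds maximal effort next to a lethal boundary in a stationary deterministic model with bounded effort and linear yield. The vanishing of the normal derivative under a \textit{given} singular potential is studied in \cite{OP}. We have not found (i) in the literature, even without noise. Part (ii) follows ideas familiar from consumption under borrowing constraints \cite{HP,EJ}.

Section 2 contains the maximum principles, the statement of the main theorem and the application. Section 3 treats existence and uniqueness. The main theorem is proved in Section 4. The Appendix collects the heat kernel estimates.

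\section{Maximum principles for optimal harvesting of general mean-field SPDEs with jumps}

\subsection{Framework and formulation of the optimal control problem}

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and $\tilde N$ an independent compensated Poisson random measure on $\R^*$ with intensity $\nu$. Let $D\subset\R^d$, $d\geq1$, be a bounded connected smooth domain. We use the following notation.
\begin{itemize}
\item $\delta(x):=\operatorname{dist}(x,\partial D)$, and $\iint$ is the integral over $(0,T)\times D$.
\item $\|\cdot\|_q$ is the norm of $\mathbf L^q(P)$. For a random field it is taken at fixed $(t,x)$.
\item $\HH^q$ is the space of predictable fields $h$ with $\E\iint|h|^q<\infty$. Fields are replaced by predictable versions when necessary.
\item $C$ and $\kappa$ are positive constants which may change from line to line.
\end{itemize}
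Our control is the \textit{catch} $c=uY$. The state equation is
\begin{equation}\label{state}
dY=\big[\tfrac12\Delta Y+B(Y)-c\big]dt+Y_-\,dM,\qquad Y(0)=y_0,\qquad Y|_{\partial D}=0,
\end{equation}
where
\[
B(Y)(t,x):=b\big(t,x,Y(t,x),\FF(Y(t,x))\big),\qquad dM:=\sigma\,dW_t+\int_{\R^*}\theta\,\tilde N(dt,de).
\]
The \textit{performance functional} is
\[
J(c):=\E\iint U(c)+\E\int_D\alpha Y(T)\,dx .
\]
The following assumptions hold throughout.

\medskip
\noindent\textbf{(A1)} The fields $\sigma,\theta$ are predictable and $\inf\theta>-1$. For some integer $k_0>2+d/2$ and some bounded $\vartheta\in\mathbf L^2(\nu)$, we have $|\sigma(t,\cdot)|_{C^{k_0}(\bar D)}\leq C$ and $|\theta(t,\cdot,e)|_{C^{k_0}(\bar D)}\leq\vartheta(e)$.

\smallskip
\noindent\textbf{(A2)} The field $b(t,x,y,\bar y)$ is predictable. In $(y,\bar y)\in\R^2$ it is concave and $C^1$ with uniformly bounded derivatives. It is nondecreasing in $\bar y$, and $b(t,x,0,0)=0$. The operator $\FF:\mathbf L^2(P)\to\R$ is concave, nondecreasing, Lipschitz and Fr\'echet differentiable, with $\FF(0)=0<\FF(1)$.

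\smallskip
\noindent\textbf{(A3)} The functions $y_0,\alpha$ are deterministic and measurable, with $\kappa\delta\leq y_0\leq C\delta$ and $0\leq\alpha\leq C$.

\smallskip
\noindent\textbf{(A4)} $U\in C^1(0,\infty)$, $U'>0$, and $cU'(c)$ is bounded on $(0,1]$. For some $\eta\in(0,\frac12]$ the function $c^\eta U'(c)$ is nonincreasing. We set $U(0):=U(0+)$.

\medskip
The operator $\FF$ need not be law invariant. For $U\in C^2$, the monotonicity in (A4) says that $-cU''/U'\geq\eta$. Examples are $\log c$, $c^\gamma$ with $0<\gamma<1$, $\log\log(e+\sqrt c)$, and $\log(c/(1+c))$, of which only the last is bounded above. By (A4), $U'$ is a decreasing bijection of $(0,\infty)$, whose inverse we call $I$, and
\begin{equation}\label{growth}
cU'(c)+U(c)^+\leq C(1+c^{1-\eta}),\qquad U(c)^-\leq C(1+|\log c|).
\end{equation}

For a bounded predictable field $a$, let $S_a(z_0,h)$ be the solution of
\begin{equation}\label{lin}
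dZ=\big[\tfrac12\Delta Z+aZ+h\big]dt+Z_-\,dM,\qquad Z(0)=z_0,\qquad Z|_{\partial D}=0.
\end{equation}
It is given by a positive random kernel $\GG_a$ (see the Appendix). We always use this version, which also makes sense for $h\in\HH^1$. If $Z=S_a(z_0,h)$, then
\begin{equation}\label{shift}
Z=S_{a'}\big(z_0,h+(a-a')Z\big)
\end{equation}
for every bounded predictable $a'$.

Fix $a_0\geq1+\sup|b_y|$ such that $|B(Y)-B(Y')|\leq a_0(|Y-Y'|+\|Y-Y'\|_2)$. Lemma \ref{noise} provides an adapted, nondecreasing, left-continuous process $\Theta_t\geq1$, with $\Theta_0$ deterministic and $\Theta:=\Theta_T$ in every $\mathbf L^q(P)$, $q<\infty$, such that for $|a|\leq a_0$, $s<t$ and $r>0$,
\begin{equation}\label{theta}
\Theta_t^{-1}\delta(x)\leq\int_D\GG_a(t,x;s,z)\delta(z)\,dz\leq\Theta_t\delta(x),\qquad S_a(0,\one_{\{\delta<r\}})(t)\leq\Theta_t\,r\,\delta .
\end{equation}

\begin{definition}
A catch $c\in\HH^1$, $c\geq0$, is admissible if there is $Y=Y^c\in\HH^2$ with $Y\geq0$ and $Y=S_0(y_0,B(Y)-c)$. Its loss is
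\[
\LL(c):=\int_Dy_0\,dx+\E\iint\big(B(Y)-c\big)-\E\int_DY(T)\,dx .
\]
\end{definition}

Our problem is to maximize $J$ over admissible catches. The next lemma, proved in Section 3, identifies the loss with the expected flux through the boundary.

\begin{lemma}\label{basic}
The state of an admissible catch is unique. Almost surely, at every point of $(0,T]\times D$,
\begin{equation}\label{apriori}
0\leq Y^c\leq S_{a_0}(y_0,C\delta)\leq C\Theta\delta .
\end{equation}
Moreover,
\begin{equation}\label{flux}
\LL(c)=\lim_{r\downarrow0}\frac1{r^2}\,\E\iint_{\{\delta<r\}}Y^c\ \geq0,\qquad\E\iint c\leq C.
\end{equation}
The constants do not depend on $c$.
\end{lemma}

\subsection{A sufficient maximum principle}

Let $c>0$ be admissible, with state $Y$. Let $a$ and $\bar a$ be the derivatives $b_y$ and $b_{\bar y}$ evaluated at $(Y,\FF(Y))$, and put
\[
p:=U'(c),\qquad\MM Z:=\bar a\,\E[\nabla\FF(Y)Z],\qquad\ell(Z):=\E\iint p\,\MM Z+\E\int_D\alpha Z(T)\,dx .
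\]
The first relation says that $c$ maximizes $U(c)-pc$, the part of the Hamiltonian which contains the control. The maps $\MM$ and $\ell$ preserve order. If $\E\iint p\bar a\delta<\infty$, then
\begin{equation}\label{ell}
|\ell(Z)|\leq C\|\zeta\|_2\qquad\text{whenever }|Z|\leq\zeta\delta,\ \zeta\in\mathbf L^2(P).
\end{equation}
A \textit{test field} is a field $Z=S_a(0,h)$, with $h\in\HH^1$ and $|Z|\leq\zeta\delta$ for some $\zeta\in\mathbf L^2(P)$.

\begin{definition}
We say that $p$ solves the adjoint inequality if $\E\iint p\bar a\delta<\infty$ and
\begin{equation}\label{VI}
\ell(Z)+\E\iint ph^-\leq\E\iint ph^+
\end{equation}
for every test field such that $Z\geq-KY$ for some constant $K\geq0$.
\end{definition}

Equality in \eqref{VI} for \textit{all} test fields is the weak form of the mean-field backward SPDE of \cite{DOS}, with $p(T)=\alpha$ and $p=0$ on $\partial D$. The definition gives equality when $|Z|\leq KY$. For nonnegative test fields it says that $p$ is a supersolution.

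\begin{theorem}[Sufficient maximum principle]\label{suff}
If $c>0$ is admissible and $p=U'(c)$ solves the adjoint inequality, then $c$ is optimal.
\end{theorem}

\dproof Let $\tilde c$ be admissible with state $\tilde Y$. Then $Z:=\tilde Y-Y\geq-Y$ is a test field. By concavity of $B$, its source satisfies
\[
h=B(\tilde Y)-B(Y)-aZ+c-\tilde c\leq\MM Z+c-\tilde c .
\]
The fields $pc$ and $p\MM Z$ are integrable. Hence \eqref{VI} gives $\E\iint p(\tilde c-c)+\E\int_D\alpha Z(T)\leq0$. By concavity of $U$, the left side is at least $J(\tilde c)-J(c)$. \fproof

\subsection{A necessary maximum principle}

We also write
\[
w:=B(Y)-aY,\qquad X:=S_a(y_0,0),\qquad\text{so that}\quad Y=S_a(y_0,w-c).
\]
Concavity of $b$ and $\FF$, \eqref{theta} and \eqref{apriori} give
\begin{equation}\label{w}
0\leq\MM Y\leq\bar a\FF(Y)\leq w\leq C(Y+\delta),\qquad\MM Y\leq C\delta,\qquad X(t)\geq\kappa\delta/\Theta_t .
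\end{equation}
By Theorem \ref{exist} below, the optimal catch is strictly positive.

\begin{theorem}[Necessary maximum principle]\label{nec}
If $c$ is optimal, then $p=U'(c)$ solves the adjoint inequality. More precisely, there is a constant $v\geq0$ such that
\begin{equation}\label{VI2}
\ell(Z+\lambda X)+\E\iint ph^-\leq\E\iint ph^++\lambda v
\end{equation}
for all constants $K,\lambda\geq0$ and all test fields $Z\geq-KY-\lambda X$.
\end{theorem}

\dproof \textbf{\textit{I. Variations with a bounded rate.}}
Let $\lambda\in\{0,1\}$. Let $u,f\geq0$ be bounded and predictable, with $f\leq nc$ for some $n$. Put $Y_\varepsilon:=(1-\varepsilon\lambda)Y$, and let $Z_\varepsilon$ solve the Lipschitz equation
\[
Z_\varepsilon=S_0\Big(\lambda y_0,\ \varepsilon^{-1}\big[b(Y_\varepsilon+\varepsilon Z_\varepsilon,\FF(Y_\varepsilon))-B(Y_\varepsilon)\big]-uZ_\varepsilon+f\Big).
\]
The difference quotient equals $a_\varepsilon Z_\varepsilon$, where $a_\varepsilon$ is an average of $b_y$. Thus $0\leq Z_\varepsilon\leq C\Theta\delta$, and $a_\varepsilon\to a$ boundedly as $\varepsilon\downarrow0$. It follows that $Z_\varepsilon\to V:=S_{a-u}(\lambda y_0,f)$ in $\HH^2$, and in mean square at time $T$.

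The nonnegative field $Y_\varepsilon+\varepsilon Z_\varepsilon$ is the state for $c_\varepsilon:=(1-\varepsilon\lambda)c-\varepsilon f+\varepsilon g_\varepsilon$, where
\[
g_\varepsilon:=uZ_\varepsilon+\frac{B(Y_\varepsilon)-(1-\varepsilon\lambda)B(Y)}{\varepsilon}+\frac{B(Y_\varepsilon+\varepsilon Z_\varepsilon)-b(Y_\varepsilon+\varepsilon Z_\varepsilon,\FF(Y_\varepsilon))}{\varepsilon}.
\]
All three terms are nonnegative by (A2), and $g_\varepsilon\to uV+\lambda(w-\MM Y)+\MM V$ in measure. For small $\varepsilon$ we have $c_\varepsilon\geq c/2$. So $c_\varepsilon$ is admissible, and
\[
\varepsilon^{-1}\big(U(c_\varepsilon)-U(c)\big)\geq-(1+n)\,c\,U'(c/2),
\]
which is integrable by \eqref{growth}. Since $J(c_\varepsilon)\leq J(c)$, Fatou's lemma yields
\begin{equation}\label{rate}
\ell(V)+\E\iint puV\leq\E\iint pf+\lambda v,\qquad v:=\E\iint p\,\big(c-(w-\MM Y)\big)+\E\int_D\alpha Y(T).
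\end{equation}
In particular $0\leq v<\infty$. By linearity and monotone convergence, \eqref{rate} holds for all $\lambda\geq0$ and all nonnegative $f\in\HH^1$.

Taking $\lambda=1$ and $u=f=0$ shows that $p\,(w-\MM Y+\MM X)$ is integrable. By \eqref{w} and concavity of $\FF$,
\[
w-\MM Y+\MM X\geq\bar a\,\FF(X)\geq\kappa\,\bar a\,\delta\,\FF(1/\Theta).
\]
Here $\FF(1/\Theta)\geq n^{-1}\FF(1\wedge(n/\Theta))>0$ for large $n$, because $\FF(1)>0$. Hence $\E\iint p\bar a\delta<\infty$. Consequently $pw$ is integrable, and
\begin{equation}\label{budget}
v=\ell(Y)+\E\iint p(c-w).
\end{equation}

\noindent\textbf{\textit{II. General variations.}}
Let $Z\geq-KY-\lambda X$ be a test field. Put $f:=h^++Kw$ and $g:=h^-+Kc$. Then
\[
V:=Z+KY+\lambda X=S_a((K+\lambda)y_0,f-g)\geq0 .
\]
For $\varepsilon>0$ let $V_n:=S_a((K+\lambda+\varepsilon)y_0,\,f-g\wedge nX)\geq V+\varepsilon X$. The rate $u:=(g\wedge nX)/V_n$ is bounded, and $V_n=S_{a-u}((K+\lambda+\varepsilon)y_0,f)$ by \eqref{shift}. Thus \eqref{rate} gives
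\[
\ell(V)+\E\iint p\,(g\wedge nX)\leq\E\iint pf+(K+\lambda+\varepsilon)v .
\]
Let $n\to\infty$ and $\varepsilon\to0$. The terms containing $K$ cancel by \eqref{budget}, and \eqref{VI2} remains. \fproof

We shall use the theorem in the following form. It bounds the value of an extra catch $h$ by the cost of a reduction $kc$ which makes room for it.

\begin{corollary}\label{price}
Let $c$ be optimal, let $h,k\geq0$ be bounded predictable fields, and let $\lambda\geq0$. If $S_a(0,h-kc)\leq kY+\lambda X$ on $(0,T]\times D$, then
\[
\E\iint ph\leq\E\iint kcp+\ell(kY)+\lambda v .
\]
\end{corollary}

\dproof Since $Y\geq0$, we have $S_a(0,c)\leq S_a(y_0,w)\leq C\Theta^2\delta$. So $Z:=S_a(0,kc-h)$ is a test field, and $Z+\lambda X\geq-kY$. Apply \eqref{VI2}. \fproof

\subsection{The boundary condition at the optimum}

We can now state the main result. Its proof occupies Section 4.

\begin{theorem}[No loss at the boundary]\label{main}
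Assume (A1)--(A4), and let $c^*$ be the optimal catch, with state $Y^*$.
\begin{itemize}
\item[(a)] If $\sup U=\infty$, then $\LL(c^*)=0$, and $\LL(c_n)\to0$ along every maximizing sequence. Moreover, for every $t$ and every $\phi\in C^2(\bar D)$, \emph{with no boundary condition on $\phi$}, almost surely
\begin{equation}\label{free}
\int_DY^*(t)\phi=\int_Dy_0\phi+\int_0^t\!\!\int_D\big[\tfrac12Y^*\Delta\phi+(B(Y^*)-c^*)\phi\big]dx\,ds+\int_D\int_0^t\phi\,Y^*_-\,dM\,dx .
\end{equation}
\item[(b)] If $\sup U<\infty$, there is $n_0$, depending only on the data other than $\alpha$, such that $\LL(c^*)>0$ whenever $\alpha\geq n_0\delta$.
\end{itemize}
\end{theorem}

Identity \eqref{free} is the weak form of \eqref{both}. It says that $Y^*$, extended by zero, solves the state equation in all of $\R^d$.

It also explains, formally, what happens to the condition $p=0$ on $\partial D$. That condition serves to cancel the term $\int_{\partial D}p\,\partial_nZ$ in Green's formula. In case (a), every test field with $|Z|\leq KY^*$ has zero flux, so the term is already absent.

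\subsection{Application to the optimal harvesting example}

\begin{theorem}\label{appl}
Consider \eqref{ex}--\eqref{exJ} with zero Dirichlet data and a bounded deterministic $b\geq0$. Assume (A1) and (A3).
\begin{itemize}
\item[(i)] The supremum over bounded rates $u\geq0$ equals $J(c^*)$. Each such rate has positive loss. Along every maximizing sequence, $u_nY^{u_n}\to c^*$ in measure and the loss tends to zero. The optimal state satisfies \eqref{free}.
\item[(ii)] The optimal rate $u^*:=c^*/Y^*\in(0,\infty]$ satisfies $\iint u^*=\infty$ almost surely.
\item[(iii)] The catch $uY=1/p$ of \cite[Theorem 2.4]{DOS} is infeasible. Even its truncation at a high enough level makes the population negative with positive probability.
\end{itemize}
\end{theorem}

\dproof (i) For bounded $u$ we have $Y^u\geq\kappa\delta/\Theta$, so the loss is positive by \eqref{flux}. The rest follows from Theorems \ref{main} and \ref{exist}.

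(ii) Apply Corollary \ref{price} with $k=0$ and $h=r^{-1}\one_{\{\delta<r\}}\one_{\{\Theta_t\leq n\}}$. By \eqref{theta} and \eqref{w}, $S_a(0,h)\leq Cn^2X$ as long as $\Theta_t\leq n$. The bound persists afterwards because the kernel is positive. Hence $\E\iint ph\leq Cn^2$ for all $r$. By Fatou's lemma, almost surely $r^{-1}\iint_{\{\delta<r\}}p$ is bounded along an infinite sequence of dyadic $r\downarrow0$. For such $r$, Markov's inequality gives $c^*=I(p)\geq\kappa(\omega)$ on half of the layer $(0,T)\times\{r/2<\delta<r\}$. There $Y^*\leq C\Theta r$. So infinitely many disjoint layers each contribute a fixed positive amount to $\iint u^*$.

(iii) When $u=1/(Yp)$, the terms $1/Y$ and $up$ in the adjoint equation of \cite{DOS} cancel. The remaining linear equation has the deterministic solution $p^0$, where
\[
\partial_tp^0+\tfrac12\Delta p^0+bp^0=0,\qquad p^0(T)=\alpha,\qquad p^0|_{\partial D}=0 .
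\]
Since $0\leq p^0\leq C\delta$ for $t\leq T/2$, we get $\iint(n\wedge1/p^0)\to\infty$. By \eqref{flux}, $n\wedge1/p^0$ is not admissible for large $n$. \fproof

\section{Existence and uniqueness of the optimal catch}

For $c\in\HH^2$, Picard iteration gives a solution $Y^c\in\HH^2$ of \eqref{state}, as in \cite[Section 3]{DOS}. It depends continuously on $c$, in $\HH^2$ and in mean square at each time. Picard iteration also gives the state $Y^u$ for a bounded rate $u$.

\begin{lemma}[Comparison]\label{comp}
Let $Z=S_0(z_0,h)\in\HH^2$, with $z_0\leq0$, $h\in\HH^1$ and $h\leq C|Z|+C\|Z^+\|_2$. Then $Z\leq0$. In particular, if $Y,Y'\in\HH^2$ solve \eqref{state} for $c\geq c'$ in $\HH^1$, of any sign, then $Y\leq Y'$.
\end{lemma}

\dproof With $a:=C\operatorname{sgn}Z$, \eqref{shift} gives $Z\leq S_a(0,C\|Z^+\|_2)$. By \eqref{energy}, $\E\int_DZ^+(t)^2\leq C\int_0^t\E\int_DZ^+(s)^2ds$, and Gronwall's lemma applies. For the last assertion, (A2) gives $B(Y)-B(Y')\leq C|Y-Y'|+C\|(Y-Y')^+\|_2$. \fproof

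\noindent\textit{Proof of Lemma \ref{basic}.} Uniqueness follows from Lemma \ref{comp}. Let $\bar Y:=S_{a_0}(y_0,ne^{\mu t}\delta)$ with $\mu:=2a_0\|\Theta\|_2$. By \eqref{theta}, $\bar Y\leq\Theta\delta\,(C+ne^{\mu t}/\mu)$. So $a_0\|\bar Y\|_2\leq ne^{\mu t}\delta$ for large $n$, and $\bar Y$ solves \eqref{state} with a nonpositive catch. Thus $Y^c\leq\bar Y$ almost everywhere, and $\|Y^c\|_2\leq C\delta$.

Now \eqref{shift} gives the upper bound in \eqref{apriori} at every point. Since $B(Y^c)$ is pathwise bounded and $c\geq0$, the field $Y^c/\Gamma$ is upper semicontinuous, where $\Gamma$ is the positive field defined in the Appendix. Hence the lower bound also holds at every point.

The states $Y^{c\wedge n}$ decrease to a solution of \eqref{state}, hence to $Y^c$. So the weak form of \eqref{state} holds for test functions in $W^{2,\infty}(D)$ which vanish on $\partial D$. For small $r$ take
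\begin{equation}\label{chi}
\chi_r:=1-\big((1-\delta/r)^+\big)^2,\qquad\tfrac12\Delta\chi_r=\big(-r^{-2}+O(r^{-1})\big)\one_{\{\delta<r\}} .
\end{equation}
Take expectations and let $r\downarrow0$. Since $\E Y^c\leq C\delta$, this gives the formula for $\LL(c)$. The bound on $\E\iint c$ follows from $\LL(c)\geq0$ and \eqref{apriori}. \fproof

\begin{theorem}\label{exist}
There is a unique optimal catch $c^*$. It is strictly positive almost everywhere, and $J(c^*)$ is finite and equals the supremum over bounded rates. Every maximizing sequence $(c_n)$ converges to $c^*$ in measure, and $\limsup\LL(c_n)\leq\LL(c^*)$.
\end{theorem}

\dproof \textbf{\textit{I. Existence.}}
By comparison and monotone convergence, a nonnegative $c\in\HH^1$ is admissible if and only if all $c\wedge m$ are. Any nonnegative catch below an admissible one is admissible. Since $B$ is concave, a convex combination of states solves \eqref{state} with a catch which dominates the same combination of catches. Hence the admissible set is convex, and $c\mapsto Y^c$ and $J$ are concave.

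For a bounded rate $u\geq0$, Lemma \ref{comp} applied to $-Y^u$ gives $Y^u\geq0$. Let $c^1=Y^1$ be the catch and state for the rate $u=1$. Then $Y^1\geq S_{-a_0}(y_0,0)\geq\kappa\delta/\Theta$. So $\sup J$ is finite by \eqref{growth} and \eqref{flux}.

A sequence of nonnegative functions bounded in $\mathbf L^1$ has forward convex combinations which converge almost everywhere \cite[Lemma A1.1]{DS}. Thus some maximizing sequence $c_n$ converges almost everywhere to a limit $c^*\in\HH^1$. For each $m$ we have $c_n\wedge m\to c^*\wedge m$ in $\HH^2$, so $c^*$ is admissible. Moreover,
\begin{equation}\label{usc}
Y^{c_n}\leq Y^{c_n\wedge m}\xrightarrow[n\to\infty]{}Y^{c^*\wedge m}\xrightarrow[m\to\infty]{}Y^{c^*},
\end{equation}
in $\HH^2$ and in mean square at time $T$. The fields $U(c_n)^+$ are uniformly integrable by \eqref{growth}. Fatou's lemma and \eqref{usc} show that $c^*$ is optimal. If $c^*$ vanished on a set of positive measure, $(1-\varepsilon)c^*+\varepsilon c^1$ would be better for small $\varepsilon$, because $U'(0+)=\infty$.

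The catch $(1-\varepsilon)(c^*\wedge nY^1)+\varepsilon c^1$ has a state at least $(1-\varepsilon)Y^{c^*}+\varepsilon Y^1$. It therefore comes from a bounded rate. Letting $n\to\infty$, we see that the supremum over bounded rates is at least $(1-\varepsilon)J(c^*)+\varepsilon J(c^1)$, for every $\varepsilon\in(0,1)$.

\smallskip
\noindent\textbf{\textit{II. Uniqueness and stability.}}
Let $(c_n)$ be any maximizing sequence. From $J(\frac{c_n+c^*}2)\leq J(c^*)$ and concavity of the terminal term,
\[
\E\iint\Big[U\Big(\frac{c_n+c^*}2\Big)-\frac{U(c_n)+U(c^*)}2\Big]\to0 .
\]
By strict concavity $c_n\to c^*$ in measure, which includes uniqueness. Hence \eqref{usc} holds again. By \eqref{flux}, $\LL(c_n)\leq\LL(c_n\wedge m)$. By the definition of $\LL$, the right side tends to $\LL(c^*)$ as $n\to\infty$ and then $m\to\infty$. \fproof

\section{The boundary flux of the optimal state}

In this section $c$ is the optimal catch, $Y,p,a,w,X$ are as in Section 2, and $S:=S_a$, $\GG:=\GG_a$. By \eqref{growth} and \eqref{flux}, the variable $\Xi:=\iint cp$ lies in $\mathbf L^{1/(1-\eta)}(P)$. Thus
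\begin{equation}\label{Xi}
\E[\Xi\zeta]\leq C\|\zeta\|_{1/\eta}\qquad\text{for every random variable }\zeta\geq0 .
\end{equation}

\subsection{Two auxiliary lemmas}

Removing fish in one scenario lowers growth in all the others, through the mean field. The first lemma controls the price of this effect near the boundary.

\begin{lemma}\label{mf}
$\E\iint p\,\MM Y/\delta<\infty$.
\end{lemma}

\dproof For small $r$ let $h:=\one_{\{\delta<r\}}\MM Y\leq Cr\one_{\{\delta<r\}}$ and $\tau:=\inf\{t:\Theta_t^2>r^{-1/2}\}\wedge T$. By \eqref{theta} and \eqref{w},
\[
S(0,h\one_{\{t\leq\tau\}})\leq Cr^{3/2}X
\]
up to time $\tau$, and hence at all times. Since $h\leq w$ and $Y(\tau)\geq0$,
\[
S\big(0,(h-c)\one_{\{t>\tau\}}\big)\leq S\big(0,(w-c)\one_{\{t>\tau\}}\big)\leq Y\one_{\{t>\tau\}} .
\]
Apply Corollary \ref{price} with $k=\one_{\{t>\tau\}}$. By \eqref{Xi} and \eqref{ell},
\[
\E\iint ph\leq CP(\tau<T)^\eta+C\|\Theta\one_{\{\tau<T\}}\|_2+Cr^{3/2}\leq Cr^{3/2},
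\]
because $\Theta$ has all moments. Divide by $r$ and sum over dyadic $r$. \fproof

We use the parabolic distance $\max(|s-t|^{1/2},|x-z|)$ between $(s,x)$ and $(t,z)$. Equip $\Sigma:=(0,T)\times\partial D$ with the product $d\xi$ of Lebesgue and surface measure. For $\xi=(t_*,x_*)\in\Sigma$ and $i\geq0$, put
\[
\rho_i:=2^{-i},\qquad t_i:=t_*-2\rho_i^2,\qquad D(r):=\{x\in D:|x-x_*|<r\}.
\]
Let $Q_i$ be the set of points of $(0,T)\times D$ at distance less than $\rho_i$ from $\xi$.

A point $(t,z)$ can belong to $Q_i$ only if $\delta(z)<\rho_i$, and then only for a set of $\xi$ of measure at most $C\rho_i^{d+1}$. Hence, for $f\geq0$ and $\gamma>0$,
\[
\int_\Sigma\sum_i\rho_i^{-(d+1+\gamma)}\Big(\iint_{Q_i}f\delta^\gamma\Big)d\xi\leq C_\gamma\iint f .
\]
By Lemma \ref{mf}, almost every $\xi$ therefore satisfies
\begin{gather}
\sum_ie_i<\infty,\qquad\text{where }e_i:=\rho_i^{-(d+1+\eta)}\,\E\iint_{Q_i}c\,\delta^\eta,\label{reg1}\\
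\sum_i\rho_i^{-(d+2)}\,\E\iint_{Q_i}\big[p\,\MM Y+(c+w)\delta\big]<\infty .\label{reg2}
\end{gather}
We call such a point \textit{regular}. The flux at $\xi$ is measured by
\[
\varphi_i(\xi):=\rho_i^{-(d+2)}\int_{D(\rho_i)}Y(t_i,x)\delta(x)\,dx\leq C\Theta,
\]
with $\varphi_i:=0$ if $t_i\leq0$.

\begin{lemma}\label{limit}
If $\xi$ is regular, then $\varphi_i(\xi)$ converges almost surely.
\end{lemma}

\dproof We argue for fixed $\omega$, so that \eqref{gauss} holds on $[0,T]$ with constants depending on $\omega$. Since $Y=S(y_0,w-c)$,
\[
\varphi_i=\int_DH_i(0,z)y_0(z)\,dz+\iint H_i\,(w-c),
\]
where
\[
H_i(s,z):=\one_{\{s<t_i\}}\,\rho_i^{-(d+2)}\int_{D(\rho_i)}\GG(t_i,x;s,z)\delta(x)\,dx .
\]
Let $R$ be the distance from $(s,z)$ to $\xi$. Then $H_i\leq C\delta(z)R^{-(d+2)}$, by \eqref{K1} if $R\leq4\rho_i$ and by \eqref{K3} otherwise. By \eqref{reg2}, this bound is almost surely integrable against $c+w$.

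Fix $s<t_*$ and $z$. The Green function $G(\cdot,\cdot;s,z)$ of the Appendix vanishes on $\partial D$, and its spatial gradient is continuous up to the boundary near $\xi$. Also, $\Gamma$ has a left limit at $t_*$. So $\GG(t,x;s,z)/\delta(x)$ has a limit as $t\uparrow t_*$ and $x\to x_*$. Since $\rho_i^{-(d+2)}\int_{D(\rho_i)}\delta^2$ converges, so does $H_i(s,z)$. Dominated convergence completes the proof. \fproof

\subsection{The adjoint near a point of positive flux}

\begin{proposition}\label{key}
If $P(\lim_i\varphi_i(\xi)>0)>0$ for some regular $\xi$, then $\sup U<\infty$.
\end{proposition}

\dproof Constants may depend on $\xi$, but not on the scales $i,j$ or on $\omega$.

\smallskip
\noindent\textbf{\textit{I. Localization.}}
Let $\Lambda=\log\Gamma$ and its norm $|\cdot|$ be as in the Appendix. Choose $n$ and $j_0$ so large that $t_{j_0}>0$, $t_*+\rho_{j_0}^2<T$, and the decreasing events
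\[
A_j:=\Big\{\sup_{s\leq t_j}|\Lambda(s)|\leq n,\ \ \varphi_i\geq1/n\text{ for }j_0\leq i\leq j\Big\}\in\mathcal F_{t_j},\qquad j\geq j_0,
\]
satisfy $\inf_jP(A_j)>0$. Fix an integer $m>(d+2)/\eta$. By Lemma \ref{noise}, there is $R_m$ such that $\tau_j:=\inf\{s>t_j:|\Lambda(s)-\Lambda(t_j)|\geq R_m\}$ satisfies
\begin{equation}\label{tail}
P(\tau_j-t_j\leq r)\leq Cr^m,\qquad r>0 .
\end{equation}
On $A_j$, the process $\Lambda$ is bounded by a fixed constant up to time $\tau_j$. So \eqref{gauss} holds there with deterministic constants. By \eqref{K1}, \eqref{apriori} and \eqref{w}, on $A_j$ and up to time $\tau_j$,
\begin{equation}\label{det}
X\geq\kappa\delta,\qquad S(0,c)\leq S(y_0,w)\leq C\delta .
\end{equation}

\noindent\textbf{\textit{II. Only the nearby catch can exhaust the population.}}
We claim that there are $\kappa_1>0$ and an integer $l\geq1$ with the following property. Put $Q_i':=(t_i,t_*+\rho_i^2)\times D(2^l\rho_i)$. On $A_j$, for $j_0\leq i\leq j$, $(s,x)\in Q_i$ and $s\leq\tau_j$,
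\begin{equation}\label{lower}
Y(s,x)+S(0,c\one_{Q_i'})(s,x)\geq\kappa_1\delta(x).
\end{equation}

Indeed, $\rho_i^2<s-t_i<3\rho_i^2$. So $\GG(s,x;t_i,z)\geq\kappa\rho_i^{-(d+2)}\delta(x)\delta(z)$ for $z\in D(\rho_i)$. Since $w\geq0$ and $\varphi_i\geq1/n$,
\[
Y(s,x)+S(0,c\one_{\{t>t_i\}})(s,x)\geq\int_D\GG(s,x;t_i,z)Y(t_i,z)\,dz\geq2\kappa_1\delta(x)
\]
for some $\kappa_1>0$.

It remains to bound the effect of the distant catch. Let $r\geq2\rho_i$. Integrate $S(0,c)(s,\cdot)\leq C\delta$ against $\delta\one_{D(3r)}$, and use the lower bound in \eqref{K1}. This gives
\[
\int_{t_i}^s\int_{D(2r)}c\,\delta\leq Cr^{d+2}.
\]
For $z\notin D(r)$ and $t_i<t<s$, \eqref{K3} gives $\GG(s,x;t,z)\leq C\delta(x)\delta(z)\rho_ir^{-(d+3)}$. Hence the catch in $(t_i,s)\times(D(2r)\setminus D(r))$ contributes at most $C\delta(x)\rho_i/r$. The sum over dyadic $r\geq2^l\rho_i$ is at most $C2^{-l}\delta(x)$. This proves \eqref{lower} for large $l$.

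\smallskip
\noindent\textbf{\textit{III. An extra catch and its compensation.}}
Fix $j\geq j_0$ and put
\[
\Omega_j:=\{(\omega,s,x):\omega\in A_j,\ (s,x)\in Q_j,\ s\leq\tau_j\},\qquad h:=\rho_j^{-(d+3)}\one_{\Omega_j},\qquad\pi_j:=\E\iint ph .
\]
Our aim is to show that $\pi_j$ is bounded.

Work on $A_j$ and let $s\leq\tau_j$. Let $i$ be the largest index in $[j_0,j]$ with $(s,x)\in Q_i$, and $i:=j_0$ if there is none. Then
\begin{equation}\label{upper}
S(0,h)(s,x)\leq C_1\rho_i^{-(d+2)}\delta(x).
\end{equation}
For $i\geq j-1$ this follows from \eqref{K2}. Otherwise $(s,x)$ is at distance at least $\rho_i/4$ from $Q_j$, and it follows from \eqref{K3}, because $\iint h\delta\leq C$.

With $C_2:=C_1/\kappa_1$, define
\[
k':=C_2\sum_{i=j_0}^j\rho_i^{-(d+2)}\one_{A_i}\one_{Q_i'},\qquad K_j:=C_2\max\Big(\rho_j^2,\frac{\tau_j-t_j}3\Big)^{-(d+2)/2},
\]
and $k:=k'+K_j\one_{\{s>\tau_j\}}$. The field $k$ is bounded. It is predictable, because $A_i\in\mathcal F_{t_i}$ and $Q_i'$ starts at time $t_i$. We check that
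\begin{equation}\label{dom}
S(0,h-kc)\leq kY+\lambda X\qquad\text{on }(0,T]\times D,
\end{equation}
with $\lambda$ independent of $j$.

Off $A_j$ the left side is nonpositive. On $A_j$, first let $s\leq\tau_j$. If $(s,x)\notin Q_{j_0}$, then \eqref{upper} and \eqref{det} give $S(0,h)\leq\lambda X$ for a fixed $\lambda$. If $(s,x)\in Q_{j_0}$, then \eqref{lower} and \eqref{upper} give
\begin{equation}\label{dom2}
S(0,h-kc)(s,x)\leq C_2\rho_i^{-(d+2)}Y(s,x)\leq k(s,x)Y(s,x).
\end{equation}

Next suppose that $\tau_j<T$. If $(\tau_j,x)\in Q_i$ with $i\leq j$, then $\tau_j-t_j<3\rho_i^2$, so $C_2\rho_i^{-(d+2)}\leq K_j$. By the two cases just treated, the field $K_jY+\lambda X-S(0,h-kc)$ is nonnegative at time $\tau_j$. After $\tau_j$ its source is $K_j(w-c)+kc\geq0$, so it stays nonnegative. This proves \eqref{dom}.

\smallskip
\noindent\textbf{\textit{IV. A Gronwall inequality over scales.}}
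Corollary \ref{price} gives
\[
\pi_j\leq\E\iint k'cp+\E[K_j\Xi]+\ell(k'Y)+C\|K_j\Theta\|_2+\lambda v<\infty .
\]
By \eqref{tail} and the choice of $m$, the variables $K_j$ are bounded in $\mathbf L^{2/\eta}(P)$. So the second and fourth terms are bounded. Since $k'(T)=0$ and $Q_i'\subset Q_{i-l}$ for $i\geq l$, the third term is bounded by \eqref{reg2}.

In the first term we shift the index by $l$ and use $A_{i+l}\subset A_i$. The part of $A_i\times Q_i$ after time $\tau_i$ is harmless: by \eqref{Xi} and \eqref{tail},
\[
\rho_i^{-(d+2)}\,\E\big[\Xi\one_{\{\tau_i-t_i\leq3\rho_i^2\}}\big]\leq C\rho_i^{2m\eta-(d+2)},
\]
which is summable. We obtain
\begin{equation}\label{rec}
\pi_j\leq C+C\sum_{j_0\leq i<j}\rho_i^{-(d+2)}\,\E\iint\one_{\Omega_i}\,cp .
\end{equation}

By \eqref{tail} and $\inf P(A_i)>0$, the measure of $\Omega_i$ under $dP\,dt\,dx$ is comparable to $\rho_i^{d+2}$ for large $i$. Write $\langle\cdot\rangle$ for the average over $\Omega_i$. Recall Chebyshev's inequality: $\langle fg\rangle\leq\langle f\rangle\langle g\rangle$ if $f\geq0$ is a nondecreasing and $g\geq0$ a nonincreasing function of the same variable. Both $c^\eta p$ and $p$ are nonincreasing functions of $c$. Using this twice, and then Jensen's inequality,
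\[
\langle cp\rangle\leq\langle c^{1-\eta}\rangle\langle c^\eta p\rangle\leq\langle c^{1-\eta}\rangle\langle c^\eta\rangle\langle p\rangle\leq\langle c^{1-\eta}\rangle^{1/(1-\eta)}\langle p\rangle .
\]
H\"older's inequality gives
\[
\langle c^{1-\eta}\rangle^{1/(1-\eta)}\leq\big\langle c\,(\delta/\rho_i)^\eta\big\rangle\,\big\langle(\delta/\rho_i)^{-(1-\eta)}\big\rangle^{\eta/(1-\eta)}\leq Ce_i/\rho_i .
\]
Also $\langle p\rangle\leq C\rho_i\pi_i$. Hence $\langle cp\rangle\leq Ce_i\pi_i$ for large $i$. Absorbing finitely many terms into the constant, \eqref{rec} becomes
\[
\pi_j\leq C+C\sum_{j_0\leq i<j}e_i\pi_i .
\]
By \eqref{reg1} and the discrete Gronwall lemma, $\sup_j\pi_j<\infty$.

\smallskip
\noindent\textbf{\textit{V. Conclusion.}}
For large $j$, the set $\Omega_j\cap\{\delta>\rho_j/2\}$ has measure at least $\kappa\rho_j^{d+2}$. Since $\pi_j$ is bounded, Markov's inequality gives $p\leq C\rho_j$ on half of it. There $c\geq I(C\rho_j)$, and so $e_j\geq\kappa\rho_jI(C\rho_j)$. By \eqref{reg1} and monotonicity, $I$ is integrable at the origin. Finally,
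\begin{equation}\label{UI}
\sup U-U(1)=\int_1^\infty U'(c)\,dc=\int_0^{U'(1)}\big(I(y)-1\big)\,dy ,
\end{equation}
so $\sup U<\infty$. \fproof

\subsection{Proof of Theorem \ref{main}}

\textbf{\textit{I. Unbounded utility.}}
By Lemma \ref{limit} and Proposition \ref{key}, $\varphi_i(\xi)\to0$ almost surely for almost every $\xi$. Since $\varphi_i\leq C\Theta$, we get $\int_\Sigma\E\varphi_i\,d\xi\to0$.

Put $r=\rho_i/2$. A point with $\delta(x)<r$ lies in $D(\rho_i)$ for a set of $x_*$ of surface measure at least $\kappa r^{d-1}$. Hence $\E\iint_{\{\delta<r\}}Y\delta=o(r^3)$; the times after $T-2\rho_i^2$ contribute only $O(r^5)$. By the Cauchy--Schwarz inequality and $\E Y\leq C\delta$,
\[
\E\iint_{\{\delta<r\}}Y\leq\Big(\E\iint_{\{\delta<r\}}Y\delta\Big)^{1/2}(Cr)^{1/2}=o(r^2).
\]
Thus $\LL(c)=0$ by \eqref{flux}. The statement on maximizing sequences follows from Theorem \ref{exist}.

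To obtain \eqref{free}, test \eqref{state} with $\phi\chi_r$, where $\chi_r$ is given by \eqref{chi}. We have $|\Delta(\phi\chi_r)-\chi_r\Delta\phi|\leq Cr^{-2}\one_{\{\delta<r\}}$. So the extra term tends to zero in $\mathbf L^1(P)$, and the other terms converge by dominated convergence.

\smallskip
\noindent\textbf{\textit{II. Bounded utility.}}
Let $\alpha\geq n\delta$. The constants below do not depend on $\alpha$. For bounded predictable $h\geq0$, \eqref{VI} gives
\[
\E\iint ph\geq\E\int_D\alpha\,S_{-a_0}(0,h)(T)\geq\kappa n\,\E\iint h\delta .
\]
Here we used that $\E S_{-a_0}(0,h)$ solves a deterministic heat equation, together with \eqref{K1}. Hence $p\geq\kappa n\delta$, that is, $c\leq I(\kappa n\delta)$.

Since $B(Y)\geq-a_0Y$, we have $Y\geq S_{-a_0}(y_0,-I(\kappa n\delta))$. Write the decreasing function $I(\kappa n\delta)$ of $\delta$ as a mixture of the indicators $\one_{\{\delta<r\}}$. Taking expectations and using \eqref{K1} and \eqref{K2}, we find
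\[
\E Y\geq\Big(\kappa-C\int_0^{\operatorname{diam}D}I(\kappa ny)\,dy\Big)\delta .
\]
By \eqref{UI} the integral is finite, and it tends to zero as $n\to\infty$. So $\E Y\geq\kappa\delta/2$ for large $n$, and $\LL(c)>0$ by \eqref{flux}. \fproof

\appendix
\section{Some results on random heat kernels}

\textbf{(i) Gaussian bounds.} For $\beta>0$, $0<t\leq T$ and $x,z\in D$, put
\[
g_\beta(t,x,z):=\Big(1\wedge\frac{\delta(x)}{\sqrt t}\Big)\Big(1\wedge\frac{\delta(z)}{\sqrt t}\Big)t^{-d/2}e^{-\beta|x-z|^2/t}.
\]
This function is symmetric in $x,z$, and
\begin{gather}
\kappa\delta(x)\leq\int_{D\cap\{|z-x|<\sqrt t\}}g_\beta\,\delta(z)\,dz\leq\int_Dg_\beta\,\delta(z)\,dz\leq C\delta(x),\label{K1}\\
\int_0^T\int_{\{\delta(z)<r\}}g_\beta\,dz\,dt\leq Cr\delta(x),\label{K2}\\
g_\beta\leq C\delta(x)\delta(z)\,\sqrt t\,\max(\sqrt t,|x-z|)^{-(d+3)}.\label{K3}
\end{gather}
For the upper bound in \eqref{K1}, use $\delta(z)\leq\delta(x)+|x-z|$. For the lower bound, the domain of integration contains a ball of radius $\kappa\sqrt t$ on which $\delta\geq\kappa\max(\delta(x),\sqrt t)$. In \eqref{K2} the inner integral is at most $C\delta(x)t^{-1/2}(1\wedge r^2/t)$. For \eqref{K3}, bound the exponential by a power.

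We use the following known result \cite{Riahi,CKP}. Consider $\partial_t-\frac12\Delta-\mathbf b\cdot\nabla-\chi$ on $(0,T)\times D$, with measurable coefficients bounded by $n$. Its Dirichlet Green function satisfies
\[
C^{-1}g_{\beta_1}(t-s,x,z)\leq G(t,x;s,z)\leq Cg_{\beta_2}(t-s,x,z),
\]
where $C,\beta_1,\beta_2$ depend only on $D$, $T$ and $n$. By the parabolic $W^{2,1}_q$ estimates \cite[Chapter IV]{LSU}, $\nabla_xG(\cdot,\cdot;s,z)$ is continuous on $(s,T]\times\bar D$.

\medskip
\noindent\textbf{(ii) The random kernel.} We remove the noise by the classical exponential rescaling (see e.g.\ \cite{BR}). Let $\Gamma(\cdot,x)=e^{\Lambda(\cdot,x)}$ be the stochastic exponential of $M(\cdot,x)$, so that
\[
d\Lambda=\sigma\,dW-\tfrac12\sigma^2dt+\int_{\R^*}\log(1+\theta)\,\tilde N(dt,de)+\int_{\R^*}\big(\log(1+\theta)-\theta\big)\nu(de)\,dt .
\]
By (A1), $\Lambda$ is a c\`adl\`ag semimartingale in the Hilbert space $H^{k_0}(D)\subset C^2(\bar D)$, whose norm we denote by $|\cdot|$. Its drift and the rate of its predictable quadratic variation are bounded, and its jumps are bounded by a constant $C_0$. We keep $\Lambda$ constant after $T$.

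For each $\omega$, let $G$ be the Green function with $\mathbf b=\nabla\Lambda$ and $\chi=\frac12\Delta\Lambda+\frac12\nabla\Lambda\cdot\nabla\Lambda+a$. Define
\[
\GG_a(t,x;s,z):=\Gamma(t,x)\,G(t,x;s,z)/\Gamma(s,z),
\]
\[
S_a(z_0,h)(t,x):=\int_D\GG_a(t,x;0,z)z_0(z)\,dz+\int_0^t\!\!\int_D\GG_a(t,x;s,z)h(s,z)\,dz\,ds .
\]
For $z_0\in\mathbf L^2(D)$ and $h\in\HH^2$, the product rule shows that $Z=S_a(z_0,h)$ is the variational solution of \eqref{lin}. It\^o's formula gives
\begin{equation}\label{energy}
\E\int_DZ(t)^2\leq C\int_Dz_0^2+C\,\E\int_0^t\!\!\int_Dh^2 .
\end{equation}
For constant $a$, $\E Z$ solves the heat equation with potential $a$ and source $\E h$. By positivity, $S_a$ therefore extends to $h\in\HH^1$. Identity \eqref{shift} is Duhamel's formula.

The kernel $\GG_a$ satisfies the Chapman--Kolmogorov identity, and it is unchanged if $\Lambda$ is replaced by $\Lambda-\Lambda(s_0)$. Hence, on any time interval on which $\Lambda$ oscillates by at most $n$,
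\begin{equation}\label{gauss}
C^{-1}g_{\beta_1}(t-s,x,z)\leq\GG_a(t,x;s,z)\leq Cg_{\beta_2}(t-s,x,z),
\end{equation}
with constants depending only on $D$, $T$, $n$ and a bound for $|a|$.

\begin{lemma}\label{noise}
For each integer $m\geq1$ there is $R_m$ such that, for all $t\geq0$ and $r>0$,
\[
P\Big(\sup_{t\leq s\leq t+r}|\Lambda(s)-\Lambda(t)|\geq R_m\Big)\leq(Cr)^m .
\]
Moreover, there is a process $\Theta_t$ with the properties stated at \eqref{theta}.
\end{lemma}

\dproof Put $T_0:=t$ and $T_{i+1}:=\inf\{s>T_i:|\Lambda(s)-\Lambda(T_i)|\geq1\}$. By Doob's inequality, $P(T_{i+1}-T_i\leq r\,|\,\mathcal F_{T_i})\leq Cr$ on $\{T_i<\infty\}$. Up to time $T_m$ the displacement of $\Lambda$ is at most $m(1+C_0)$. The first assertion follows with $R_m:=m(1+C_0)+1$.

Now take $T_0=0$, and let $n_t$ be the number of $i\geq0$ with $T_i<t$. The conditional bound gives $\E e^{-\mu T_i}\leq(C/\mu)^i$ for every $\mu>0$. So $P(n_T>i)\leq e^{\mu T}(C/\mu)^i$, and $n_T$ has all exponential moments. On each interval $[T_i,T_{i+1}]$, \eqref{gauss} holds with fixed constants. Iterating \eqref{K1} and \eqref{K2} by the Chapman--Kolmogorov identity gives \eqref{theta} with $\Theta_t:=C^{1+n_t}$, for $C$ large enough. \fproof

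\end{document}
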